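\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CF}{C^{(4)}}
\newcommand{\DL}{D^{(l)}}
\newcommand{\DT}{D^{(2)}}
\newcommand{\Th}{\vartheta}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the $4$-modular Counterexample to the Generalized
Belfiore-Sol\'{e} Secrecy Function Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ernvall-Hyt\"onen and Sethuraman that
the secrecy function of the $4$-modular lattice
$\CF=\Z\oplus\sqrt2\Z\oplus2\Z$ decreases on $(0,1/2]$ and increases on
$[1/2,\infty)$, so that its conjectured maximum is its global minimum. The
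function equals $r+2/r-2$, where $r(y)=\Th_3(y)/\Th_3(4y)$, and $r$ decreases
through $\sqrt2$ at $y=1/2$. The only result quoted in the proof is
$\Th_3(1/y)=\sqrt y\,\Th_3(y)$. We also obtain in the same way their criterion
for a $2$-modular lattice to satisfy the modified conjecture, given the known
polynomial form of its theta series.
\end{abstract}

\section{Introduction}\label{secn_intro}

Recall that an integral lattice $\Lambda\subset\R^n$ with dual $\Lambda^*$ is
\textit{$l$-modular} when $\sqrt l\,\Lambda^*$ is isometric to $\Lambda$. For a
lattice $L$ and a real number $y>0$, write
$\Theta_L(y)=\sum_{v\in L}e^{-\pi\|v\|^2y}$. The \textit{secrecy function} of
an $l$-modular lattice measures it against the cubic lattice of equal volume:
\begin{equation}\label{sf}
\Xi_\Lambda(y)=\frac{\Theta_{l^{1/4}\Z^n}(y)}{\Theta_\Lambda(y)}.
\end{equation}

This function comes from the work of Belfiore and Oggier \cite{BO} on lattice
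codes for the Gaussian wiretap channel. Belfiore and Sol\'e \cite{BS}
conjectured that for $l=1$ it is largest at $y=1$, and Oggier, Sol\'e and
Belfiore \cite{OSB} conjectured that for every $l$ it is largest at
$y=1/\sqrt l$. Ernvall-Hyt\"onen and Sethuraman \cite{EHS} refuted the second
conjecture by showing that for $\CF=\Z\oplus\sqrt2\Z\oplus2\Z$ the function
decreases up to $y=1/2$ and increases afterwards. They express it in the
elliptic moduli $k$ and $k'$ by means of the modular equation of degree two,
parametrize the circle $k^2+k'^2=1$, and locate the extremum in the new
parameter. To return to the variable $y$ they need the monotonicity of $k$,
which they obtain from the product expansions of the theta functions.

Vesalainen and Ernvall-Hyt\"onen \cite{VEH} later found counterexamples for
every $l>1$. They have a very short argument \cite[Theorem 4]{VEH} that
$1/\sqrt l$ is not a global maximum for $\Z\oplus\sqrt l\Z$, but it gives
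neither the minimum nor the monotonicity. They prove those too, for a family of
diagonal lattices containing $\CF$ \cite[Theorem 6]{VEH}, using a convolution
identity and the sign of the third derivative of $\log\Theta_\Z(e^x)$. Their
determination of that sign includes a numerical check on $500$ intervals.

We show in this paper that the full statement for $\CF$ follows from Poisson
summation and the separation of the integers into even and odd. Product
expansions, elliptic moduli, Jacobi's quartic identity and numerical estimates
are not needed. The proof is in Section \ref{secn_C4}; it does not cover the
larger family of \cite{VEH}. Sections \ref{secn_mod} and \ref{secn_2mod} apply
it to the modified secrecy function of \cite{EHS}.

Several ingredients have earlier sources. The even-odd identities are classical
\cite[Chap.~4]{CS}. Shachar \cite[Appendix A.5]{Sha} applies them to the
multidimensional form of the same quotient, and obtains an inequality that here
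reads $\Xi_{\CF}\le1$. Reducing a secrecy function to a function of one theta
quotient is the method of \cite{EH} and \cite{EHS}, and Bollauf, Lin and
Ytrehus \cite{BLY} use for this purpose a quotient equal to $2/r-1$ in our
notation. The simplification lies in the form (\ref{key}) of the secrecy
function and in the term-by-term proof of Lemma \ref{r_decr}.

\section{The Lattice $\CF$}\label{secn_C4}

The lattice $\CF$ is integral, and twice its dual is
$2\Z\oplus\sqrt2\Z\oplus\Z$, which is $\CF$ with the coordinates reversed.
Hence $\CF$ is $4$-modular, and the conjecture predicts a maximum at $y=1/2$.

\begin{theorem}[Ernvall-Hyt\"onen and Sethuraman]\label{main}
The function $\Xi_{\CF}$ is strictly decreasing on $(0,1/2]$ and strictly
increasing on $[1/2,\infty)$. In particular, it has no maximum, and its global
minimum, $2\sqrt2-2$, is attained only at $y=1/2$.
\end{theorem}

Put $q=e^{-\pi y}$ and $\Th_3(y)=\sum_{n\in\Z}q^{n^2}$. The one fact we quote
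is the Poisson summation formula for a Gaussian \cite[Chap.~5]{SS}:
\begin{equation}\label{poisson}
\Th_3(1/y)=\sqrt y\,\Th_3(y),\qquad y>0.
\end{equation}

Let $E=\sum_{n\text{ even}}q^{n^2}$ and $O=\sum_{n\text{ odd}}q^{n^2}$. Then
\begin{equation}\label{parity}
\Th_3(y)=E+O,\qquad \Th_3(4y)=E,\qquad \Th_3^2(2y)=E^2+O^2.
\end{equation}
The first two equations are immediate. The third holds because
$2m^2+2n^2=(m+n)^2+(m-n)^2$, and $(m,n)\mapsto(m+n,m-n)$ maps $\Z^2$
bijectively onto the pairs of integers of equal parity. Setting
\[
r=r(y)=\frac{\Th_3(y)}{\Th_3(4y)}=1+\frac OE,
\]
we find from Equations \ref{sf} and \ref{parity} that
\begin{equation}\label{key}
\Xi_{\CF}(y)=\frac{\Th_3^3(2y)}{\Th_3(y)\Th_3(2y)\Th_3(4y)}
=\frac{E^2+O^2}{(E+O)E}=\frac{1+(r-1)^2}{r}=r+\frac2r-2.
\end{equation}

\begin{lemma}\label{r_decr}
The function $r$ is strictly decreasing on $(0,\infty)$, and $r(1/2)=\sqrt2$.
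\end{lemma}

\begin{proof}
By Equation \ref{poisson}, $\Th_3(\frac1{4y})=2\sqrt y\,E$ and
$\Th_3(\frac1y)=\sqrt y\,(E+O)$. Dividing, we get
\begin{equation}\label{reflect}
r\Big(\frac1{4y}\Big)=\frac2{r(y)},
\end{equation}
and so $r(1/2)=\sqrt2$. Next, multiply the numerator and denominator of $O/E$
by $2\sqrt y$:
\[
r(y)-1=\frac{2\sqrt y\,O}{\Th_3(\frac1{4y})}
=\frac{2\sum_{n\text{ odd}}\sqrt y\,e^{-\pi n^2y}}
{\sum_{n\in\Z}e^{-\pi n^2/(4y)}}.
\]
All terms are positive. Each term of the denominator is nondecreasing in $y$.
Each term of the numerator is strictly decreasing for $y\ge1/2$, since its
logarithmic derivative is $\frac1{2y}-\pi n^2\le1-\pi<0$. Thus $r$ is strictly
decreasing on $[1/2,\infty)$. The maps $y\mapsto\frac1{4y}$ and $r\mapsto2/r$
both reverse order, so Equation \ref{reflect} shows that $r$ is strictly
decreasing on $(0,1/2]$ as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
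The function $x+2/x-2$ is strictly decreasing on $(0,\sqrt2]$ and strictly
increasing on $[\sqrt2,\infty)$, and its value at $\sqrt2$ is $2\sqrt2-2$. By
Lemma \ref{r_decr}, $r(y)$ falls towards $\sqrt2$ as $y$ increases to $1/2$,
and falls away from $\sqrt2$ as $y$ increases beyond $1/2$. The theorem now
follows from Equation \ref{key}.
\end{proof}

\begin{remark}
The statement of Lemma \ref{r_decr} is classical, since $(r(y)-1)^2$ is the
elliptic modulus at $4y$. Besides the proof by infinite products
\cite[Lemma 1]{EHS}, there is one by Faulhuber \cite[Proposition 3.1]{F},
closer to ours, that compares the logarithmic derivatives of two theta
functions using monotonicity properties of those derivatives. The factor
$\sqrt y$ lets us look at single terms instead. Working on a half-line and then
reflecting is a standard device, used for instance in \cite{FS} and
\cite{VEH}.
\end{remark}

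\section{Modified Secrecy Function}\label{secn_mod}

For $l>1$, let $\DL=\Z\oplus\sqrt l\Z$. Ernvall-Hyt\"onen and Sethuraman
proposed that the secrecy function of an $l$-modular lattice
$\Lambda\subset\R^n$ be replaced by
\[
\Xi_{l,\Lambda}(y)=\frac{\Theta_{\DL}(y)^{n/2}}{\Theta_\Lambda(y)},
\]
and conjectured that this function is largest at $1/\sqrt l$. As they observed,
\[
\Xi_{4,\CF}(y)=\frac{(\Th_3(y)\Th_3(4y))^{1/2}}{\Th_3(2y)}
=\Xi_{\CF}(y)^{-1/2}.
\]
By Theorem \ref{main}, this has its only maximum at $y=1/2$, where its value is
$\big((1+\sqrt2)/2\big)^{1/2}$. So $\CF$ satisfies the modified conjecture.

\section{$2$-modular lattices}\label{secn_2mod}

The expression $x+2/x$ also accounts for the $2$-modular criterion of
\cite{EHS}. With $\Th_2(y)=\sum_{n\in\Z}q^{(n+1/2)^2}$ and
$\Th_4(y)=\sum_{n\in\Z}(-1)^nq^{n^2}$, put
\[
f_2(y)=\frac{\Th_2^2(2y)\,\Th_4^2(y)}{4\,\Th_3^2(y)\,\Th_3^2(2y)},
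\qquad \beta=\frac{3-2\sqrt2}{4}.
\]
We consider $2$-modular lattices $\Lambda\subset\R^n$ whose theta series is
given in the form
\begin{equation}\label{poly}
\Theta_\Lambda(y)=\Theta_{\DT}(y)^{n/2}\,P(f_2(y)),\qquad P\in\R[x].
\end{equation}
A theorem of Rains and Sloane \cite{RS} provides such a $P$ for every
$2$-modular lattice, as is explained in \cite[Theorems 1 and 2]{EHS}; we do not
reprove this. What we shorten is the analysis of $f_2$, which in \cite{EHS}
uses infinite products and elliptic integrals.

\begin{lemma}\label{f2_range}
The function $f_2$ maps $(0,\infty)$ onto $(0,\beta]$, and $f_2(y)=\beta$
exactly when $y=1/\sqrt2$.
\end{lemma}

\begin{proof}
Clearly $\Th_4(y)=E-O$. The map $(m,n)\mapsto(m+n,m-n)$ takes $(\Z+\frac12)^2$
bijectively onto the pairs of integers of opposite parity, so
$\Th_2^2(2y)=2EO$. Since $r>1$ everywhere, Equation \ref{reflect} gives $r<2$,
that is, $O<E$. Hence $f_2>0$. Putting
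\[
s=s(y)=\frac{\Th_3^2(y)}{\Th_3^2(2y)}=\frac{(E+O)^2}{E^2+O^2},
\]
we find
\[
4f_2=\frac{2EO\,(E-O)^2}{(E+O)^2(E^2+O^2)}=\frac{(s-1)(2-s)}{s}
=3-\Big(s+\frac2s\Big).
\]
Thus $f_2\le\beta$, with equality exactly when $s=\sqrt2$. Equation
\ref{poisson} gives $s(1/\sqrt2)=\sqrt2$. There is no other such point, because
$s(2y)=1+(r(y)-1)^2$ by Equation \ref{parity}, and this is strictly decreasing
by Lemma \ref{r_decr}. Finally, as $y\to\infty$ we have $s\to1$ and $f_2\to0$,
so by continuity $f_2$ takes every value in $(0,\beta]$.
\end{proof}

\begin{proposition}[{\cite[Proposition 4]{EHS}}]\label{criterion}
Let $\Lambda$ be a $2$-modular lattice whose theta series is given by Equation
\ref{poly}. Then $\Xi_{2,\Lambda}$ has a global maximum at $1/\sqrt2$ if and
only if $P(x)\ge P(\beta)$ for all $x\in(0,\beta]$.
\end{proposition}

\begin{proof}
We have $1/\Xi_{2,\Lambda}(y)=P(f_2(y))>0$. Now apply Lemma \ref{f2_range}.
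\end{proof}

\begin{remark}
The polynomials $P$ of thirteen lattices from \cite{LOS} are listed in
\cite[Section IV]{EHS}, and, taking that list as given, one estimate handles
all of them. Each has the form $1-nx+a_2x^2+\dots+a_5x^5$, where $n$ is the
dimension, $a_2\le7n$, $a_4\le64n$ and $a_3,a_5\le0$. For $0<x\le\beta<1/20$
this gives
\[
P'(x)\le n(-1+14x+256x^3)<0,
\]
so the condition of Proposition \ref{criterion} is met.
\end{remark}

\end{document}
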